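# Knapsack and $k$-System Constraints Together: The Approximability of Non-Monotone Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive submodular maximization admits constant-factor policies under a knapsack constraint and under a $k$-system constraint. Its deterministic counterpart admits a constant factor under both at once. We show that the adaptive problem under both does not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every fixed $k\ge 2$ and every fixed number $d\ge1$ of knapsacks, we give a policy with approximation ratio $\Omega(\log\log r/\log r)$, where $r$ is the rank of the $k$-system. We prove that this order is optimal unless NP has randomized quasi-polynomial algorithms. The policy uses an oracle for conditional marginal utilities, and it requires neither monotonicity nor pointwise submodularity. The lower bound uses a correlated prior. It holds even for monotone, pointwise submodular utilities, one knapsack, and $(1+\epsilon)$-systems. For $k$-extendible systems, which include matroids and their intersections, we remove the dependence on $r$ and obtain the ratio $\Omega(1/(k^2(k+d)))$.

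## 1. Introduction

Golovin and Krause (2011a) introduced adaptive submodularity to analyze greedy policies that learn about their environment as they select items. For adaptive monotone utilities, the greedy policy has ratio $1/(k+1)$ on any $k$-system (Golovin and Krause 2011b). For non-monotone utilities that are also pointwise submodular, Amanatidis et al. (2020) obtained a constant ratio under a knapsack constraint, and Han et al. (2021) obtained one under a $k$-system constraint. Tang (2021) then treated each of the two constraints without pointwise submodularity.

These results impose one constraint at a time, whereas applications often combine a budget with a combinatorial restriction. Without uncertainty, the combination costs little. A $k$-system and $d$ knapsacks admit the ratio $\Omega(1/(k+d))$, both for monotone functions (Badanidiyuru and Vondrák 2014) and for non-monotone ones (Feldman et al. 2023). Those algorithms guess the optimal value and ignore items whose utility per unit cost is small relative to it. An adaptive policy cannot do this, because the attainable value may vary enormously between realizations and selections cannot be undone. Can the two constant-factor guarantees nevertheless be combined?

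We show that they cannot, and we determine the loss as a function of the rank $r$.

- Theorem 1 gives a policy with ratio $\Omega(\log\log r/\log r)$ for fixed $k$ and $d$.
- Theorem 2 gives a ratio independent of $r$ for $k$-extendible systems. These include matroids, intersections of $k$ matroids, and $k$-matchoids.
- Theorem 3 shows that Theorem 1 is optimal up to a constant factor for every fixed $k>1$, unless NP has randomized quasi-polynomial algorithms. It excludes every constant ratio under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

A $1$-system is a matroid, so the change in approximability occurs exactly at $k=1$. We know of no earlier guarantee or super-constant lower bound for the combined problem with a general prior and fixed $k,d$. Table 1 gives the closest results.

| Source | Ratio | Constraint | Additional assumption |
|---|---|---|---|
| Feldman et al. (2023) | $\Omega(\frac1{k+d})$ | $k$-system and $d$ knapsacks | no uncertainty |
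| Amanatidis et al. (2020) | $\frac19$ | knapsack | pointwise submodular |
| Han et al. (2021) | $\frac1{k+2\sqrt{k+1}+2}$ | $k$-system | pointwise submodular |
| Tang (2021) | $\frac1{10}$ | knapsack | none |
| Tang (2021) | $\frac1{2k+4}$ | $k$-system | none |
| Theorems 1 and 3 | $\Theta(\frac{\log\log r}{\log r})$ | $k$-system and $d$ knapsacks, fixed $k>1$, $d\ge1$ | complexity assumption for tightness |
| Theorem 2 | $\Omega(\frac1{k^2(k+d)})$ | $k$-extendible system and $d$ knapsacks | none |

*Table 1. Approximation ratios for non-monotone utilities.*

The lower bound comes from a conflict between the constraints. Under a knapsack, a policy wants to learn the scale of the attainable value before it spends its budget. It can do so by selecting cheap items of small value. Under a $k$-system, it wants to select valuable items first, since small items may block them. We construct a $k$-system in which learning the scale always blocks the valuable items. The policy must then divide its budget among the scales in advance, as in one-way trading (El-Yaniv et al. 2001).

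We use several known ideas. Both policies handle non-monotonicity through the two-policy inequality of Tang (2021) and the deferred coin flips of Amanatidis et al. (2020). The second policy combines residual random greedy (Buchbinder et al. 2014) with density thresholds (Badanidiyuru and Vondrák 2014). The lower bound uses secret sharing (Shamir 1979) and items that carry information but no utility. Golovin and Krause (2011a) used such items to prove hardness for functions that are not adaptive submodular.

## 2. Preliminaries

We write $S+e$ for $S\cup\{e\}$ and $x^+$ for $\max\{x,0\}$. For a function $w$ on items, $w(S)=\sum_{e\in S}w(e)$.

### 2.1. Items and States

There is a set $E$ of $n$ items. A *realization* $\phi$ assigns to each item a state from a finite set. The true realization $\Phi$ is drawn from a known prior, which may be correlated, and $\Phi(e)$ is revealed when $e$ is selected. A *partial realization* $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of items. We consider only partial realizations of positive probability, and we write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Selecting $S$ under $\phi$ yields a utility $f(S,\phi)\ge0$.

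### 2.2. Policies and Problem Formulation

A policy selects items one at a time, using its history and private random bits. Its expected utility is $f_{avg}(\pi)$. The concatenation $\pi@\pi'$ runs $\pi$, then runs $\pi'$ from a fresh start on the same realization, and selects the union of the two sets.

Let $\mathcal I\subseteq2^E$ be a nonempty downward-closed family of *independent* sets. A *base* of $R\subseteq E$ is a maximal independent subset of $R$. The *rank* $r$ is the largest size of an independent set.

**Definition 1.** For real $k\ge1$, $\mathcal I$ is a *$k$-system* if $|C|\le k|B|$ for all bases $B,C$ of every set $R$.

**Definition 2** (Mestre 2006). For an integer $k\ge1$, $\mathcal I$ is *$k$-extendible* if the following holds. Whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, there is $Y\subseteq B\setminus A$ with $|Y|\le k$ and $(B\setminus Y)+e\in\mathcal I$.

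Every $k$-extendible system is a $k$-system.

We are also given costs $c_1,\dots,c_d:E\to[0,1]$. A set $S$ is *feasible* if $S\in\mathcal I$ and $c_i(S)\le1$ for all $i$. We assume that every singleton is feasible. Put $c(e)=\max_i c_i(e)$. Every feasible set has $c(S)\le d$, and every independent set with $c(S)\le1$ is feasible.

A policy is feasible if it always selects a feasible set. Let $\pi^{opt}$ be an optimal feasible policy, and let $O$ be the random set that it selects. A feasible policy $\pi$ has *ratio* $\gamma$ if $f_{avg}(\pi)\ge\gamma f_{avg}(\pi^{opt})$.

### 2.3. Adaptive Submodularity and Pointwise Submodularity

The conditional expected marginal utility of $e$ is
$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)+e,\Phi)-f(\mathrm{dom}(\psi),\Phi)\ \big|\ \Phi\text{ agrees with }\psi\big].$$

**Definition 3** (Golovin and Krause 2011a). The utility $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if $\Delta\ge0$. It is *pointwise submodular* if $f(\cdot,\phi)$ is submodular for every $\phi$ in the support of the prior.

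Sections 3 and 4 assume only that $f$ is non-negative and adaptive submodular. The policies there run in polynomial time with oracles for $\Delta$ and $\mathcal I$. In the hard instances of Section 5, states are strings of polynomial length and the policy receives the full description of the instance. From this description, one can sample the prior and evaluate $f$, $\Delta$ and independence in polynomial time.

## 3. $k$-System and Knapsack Constraints

### 3.1. Algorithm Design

Let $s=\max_e\Delta(e\mid\emptyset)$. If $s\le0$, it is optimal to select nothing, so assume $s>0$. We randomize between two candidate policies.

**Design of $\pi^1$.** Select one item with $\Delta(e\mid\emptyset)=s$.

**Design of $\pi^2$.** To *try* an item is to flip a fair coin. On heads, the item is selected and its state is observed. On tails, it is discarded permanently.

Fix $\Lambda\ge2$, and put $m=\max\{1,\lceil\log_\Lambda r\rceil\}$ and $\tau_\ell=s\Lambda^{-\ell}$. Policy $\pi^2$ is Algorithm 1, where $S$ and $\psi$ denote the current selection and observation. Each phase has its own share of the budget and follows the density order. The thresholds $\tau_\ell$ keep the selections roughly in order of marginal utility.

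> **Algorithm 1: Layered Density-Greedy Policy**
>
> For $\ell=1,\dots,m$, repeat the following steps.
> 1. Let $F$ be the set of untried items $e$ with $S+e\in\mathcal I$, $c(e)\le\frac1{2m}$ and $\Delta(e\mid\psi)\ge\tau_\ell$.
> 2. End phase $\ell$ if $F=\emptyset$, or if the items selected in this phase have total cost $c$ at least $\frac1{2m}$.
> 3. Otherwise, try an item of $F$ that maximizes $\Delta(e\mid\psi)/c(e)$. An item of cost zero has infinite density.

Each phase spends at most $1/m$, so $\pi^2$ is feasible.

### 3.2. Performance Analysis

We begin with the inequality that replaces pointwise submodularity. The *range* of a policy is the set of items that it selects with positive probability.

**Lemma 1** (Tang 2021, Lemma 1). *If $f\ge0$ is adaptive submodular and $\pi^b,\pi^c$ have disjoint ranges, then every policy $\pi^a$ satisfies*
$$f_{avg}(\pi^a@\pi^b)+f_{avg}(\pi^a@\pi^c)\ge f_{avg}(\pi^a).$$

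Call $\pi$ a *sampling policy* if it selects items only by trying them, tries each item at most once, and tries only items of positive current marginal utility. For a run of such a policy, define:

- $G$, the sum of the marginal utilities of the selected items, each evaluated when it is selected;
- $U$, the set of items that are never tried;
- $w(e)=\Delta(e\mid\psi)^+$, where $\psi$ is the final observation.

Note that $w(e)\le s$ for all $e$.

**Lemma 2.** *Suppose that a feasible sampling policy $\pi$ satisfies $\mathbb E[w(O\cap U)]\le a\,\mathbb E[G]+bs$ with $a,b\ge0$. Run $\pi^1$ with probability $b/(a+b+2)$, and run $\pi$ otherwise. The resulting policy has ratio $1/(2(a+b+2))$.*

*Proof.* Flip all coins in advance, and let $H$ be the set of items that receive heads. Given $H$, the policy has range inside $H$. The sets $H$ and $E\setminus H$ have the same distribution. Applying Lemma 1 to the two corresponding policies and averaging over $H$ gives
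$$f_{avg}(\pi^{opt}@\pi)\ge\tfrac12f_{avg}(\pi^{opt}).$$

The expected utility of any policy is $\mathbb E[f(\emptyset,\Phi)]$ plus the expected sum of the marginal utilities of its selections. Hence $f_{avg}(\pi)\ge\mathbb E[G]$ and $f_{avg}(\pi^1)\ge s$. The same identity and adaptive submodularity give
$$f_{avg}(\pi^{opt}@\pi)=f_{avg}(\pi@\pi^{opt})\le f_{avg}(\pi)+\mathbb E[w(O\setminus S)].$$

Each item of $O\setminus S$ is discarded or untried. For a discarded item, $w$ is at most its marginal utility when it was tried. The coins are fair, so the sum of these marginal utilities has expectation $\mathbb E[G]$. Therefore
$$\tfrac12f_{avg}(\pi^{opt})\le f_{avg}(\pi)+(a+1)\mathbb E[G]+bs\le(a+2)f_{avg}(\pi)+b\,f_{avg}(\pi^1).$$
Divide by $a+b+2$. $\square$

**Lemma 3.** *If $\mathcal I$ is a $k$-system, then every run of $\pi^2$ satisfies*
$$w(O\cap U)\le(k\Lambda+2md)\,G+(2md+1)\,s.$$

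*Proof.* At most $2md$ items of $O$ cost more than $1/(2m)$, and they contribute at most $2mds$. The items with $w(o)<\tau_m$ contribute at most $r\tau_m\le s$.

For each remaining $o\in O\cap U$, let $\ell(o)$ be the first phase $\ell$ with $w(o)\ge\tau_\ell$. Then $w(o)\le\Lambda\tau_{\ell(o)}$. Let $S_\ell$ be the selection at the end of phase $\ell$, with $S_0=\emptyset$. There are two cases.

*Case 1: $S_{\ell(o)}+o\in\mathcal I$.* By adaptive submodularity, $o$ belonged to $F$ throughout phase $\ell(o)$. That phase therefore spent at least $1/(2m)$. Each item $e$ selected in it had marginal utility $\Delta_e$ with $w(o)c(e)\le\Delta_e\,c(o)$. Summing over these items gives $w(o)\le2m\,c(o)G$. Since $c(O)\le d$, this case contributes at most $2mdG$.

*Case 2: $S_{\ell(o)}+o\notin\mathcal I$.* Let $O_\ell$ be the set of such items with $\ell(o)\le\ell$. The set $S_\ell$ is a base of $S_\ell\cup O_\ell$, and $O_\ell$ is independent, so $|O_\ell|\le k|S_\ell|$. Setting $\tau_{m+1}=0$, we obtain
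$$\sum_{o\in O_m}\tau_{\ell(o)}=\sum_{\ell=1}^m(\tau_\ell-\tau_{\ell+1})|O_\ell|\le k\sum_{\ell=1}^m\tau_\ell\,|S_\ell\setminus S_{\ell-1}|\le kG.$$
This case contributes at most $k\Lambda G$. $\square$

**Theorem 1.** *Let $f\ge0$ be adaptive submodular. Under a $k$-system of rank at most $r$ and $d$ knapsacks, a mixture of $\pi^1$ and $\pi^2$ has ratio*
$$\frac1{2(k\Lambda+4md+3)},\qquad m=\max\{1,\lceil\log_\Lambda r\rceil\},$$
*for any $\Lambda\ge2$. For fixed $k$ and $d$, this gives the ratio $\Omega(\log\log r/\log r)$.*

*Proof.* Combine Lemmas 2 and 3. For the last statement, take $\Lambda=\max\{2,\sqrt{\log r}\}$. $\square$

*Remark.* The policy need not know the rank. If $B$ is any base of $E$, then $k|B|$ is an upper bound on the rank and exceeds it by a factor of at most $k$.

## 4. $k$-Extendible System and Knapsack Constraints

### 4.1. Algorithm Design

We now replace $\pi^2$ by a policy $\pi^3$ that does not divide its budget. At each step it computes a *plan*, which is a good extension of $S$ under the current marginal utilities. It then tries a uniformly random item of the plan.

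> **Algorithm 2: Random Plan Policy**
>
> While $c(S)<1/2$, repeat the following steps.
> 1. Put $u(e)=\Delta(e\mid\psi)^+$. Let $F$ be the set of untried items with $S+e\in\mathcal I$, $c(e)\le1/2$ and $u(e)>0$. Stop if $F=\emptyset$. Otherwise let $e^*$ maximize $u$ over $F$.
> 2. For each $\rho=2^iu(e^*)$ with $0\le i\le\lceil\log_2(4n)\rceil$, build a set $M_\rho$. Scan the items of $F$ with $u(e)\ge\rho c(e)$ in non-increasing order of $u$. Add an item whenever $S\cup M_\rho$ stays independent, and halt the scan once $c(M_\rho)\ge1/2$.
> 3. Let the plan $M$ maximize $u(M)$ among $\{e^*\}$ and the sets $M_\rho$.
> 4. Try a uniformly random item of $M$.

The final cost is at most $1$, so $\pi^3$ is feasible.

### 4.2. Performance Analysis

Assume that $\mathcal I$ is $k$-extendible, and put $\alpha=k+4d$.

**Lemma 4.** *Every plan satisfies $c(M)\le1$. Moreover, $u(T)\le\alpha\,u(M)$ for each $T\subseteq F$ with $S\cup T\in\mathcal I$ and $c(T)\le d$.*

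*Proof.* The cost bound follows from the halting rule. Let $V=u(M)$. Since $u(e^*)\le V\le n\,u(e^*)$, one of the thresholds $\rho$ lies in $(2V,4V]$. Its scan did not halt early, since that would give $u(M_\rho)\ge\rho/2>V$.

The sets that extend $S$ to an independent set form a $k$-extendible system. On any $k$-system, the greedy algorithm obtains at least $1/k$ of the maximum weight (Jenkyns 1976). So the items of $T$ with $u(e)\ge\rho c(e)$ have total weight at most $k\,u(M_\rho)\le kV$. The other items of $T$ have total weight at most $\rho d\le4dV$. $\square$

The next lemma shows that a random item of the plan displaces little weight from any other extension of $S$.

**Lemma 5.** *Let $M$ and $T$ be disjoint from $S$, with $S\cup M,\ S\cup T\in\mathcal I$, and let $u\ge0$. There are sets $Y(e)\subseteq T$, for $e\in M$, such that*
$$(S+e)\cup(T\setminus Y(e))\in\mathcal I\qquad\text{and}\qquad\sum_{e\in M}u(Y(e))\le k^2u(T).$$

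*Proof.* List $T$ as $o_1,\dots,o_p$ in non-increasing order of $u$, and let $A_i=S\cup\{o_1,\dots,o_i\}$. We construct sets $M=M_0\supseteq\dots\supseteq M_p$ with $A_i\cup M_i\in\mathcal I$ and $|M_{i-1}\setminus M_i|\le k$. If $o_i\in M_{i-1}$, take $M_i=M_{i-1}$. Otherwise apply Definition 2 to $A_{i-1}\subseteq A_{i-1}\cup M_{i-1}$ and the item $o_i$.

Set $Y(e)=\emptyset$ for $e\in M_p$ and for $e\in M\cap T$. Any other $e\in M$ lies in some $M_{i-1}\setminus M_i$, so $A_{i-1}+e\in\mathcal I$. Apply Definition 2 to $A_{i-1}\subseteq S\cup T$ and the item $e$. This gives a set $Y(e)\subseteq\{o_i,\dots,o_p\}$ of weight at most $k\,u(o_i)$. Each index $i$ is used by at most $k$ items $e$. $\square$

**Theorem 2.** *Let $f\ge0$ be adaptive submodular. Under a $k$-extendible system and $d$ knapsacks, a mixture of $\pi^1$ and $\pi^3$ has ratio*
$$\frac1{2\big((k^2+2)(k+4d)+2d+2\big)}.$$

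*Proof.* Condition on $\Phi$ and $O$. This does not affect the random bits of $\pi^3$. The items of $O$ that cost more than $1/2$ contribute at most $2ds$ to $w(O\cap U)$. Let $T$ initially contain the other items of $O$.

We maintain $T$ as a set of untried items with $S\cup T\in\mathcal I$. At each step, choose the sets of Lemma 5 before the item $e$ is drawn. After trying $e$, remove it from $T$ if it is there. If $e$ is selected, remove $Y(e)$ as well.

Let $W_t=u(T)$ at the start of step $t$. By adaptive submodularity, $W_t$ is non-increasing. Lemma 4, applied to the items of $T$ with positive weight, gives $W_t\le\alpha\,u(M)$.

If $e$ is selected at step $t$, put $g_t=u(e)$, $x_t=c(e)$ and $y_t=u(Y(e))$. Otherwise set all three to zero. Given the history,
$$\mathbb E[g_t]=\frac{u(M)}{2|M|},\qquad\mathbb E[x_t]\le\frac1{2|M|},\qquad\mathbb E[y_t]\le\frac{k^2W_t}{2|M|}.$$
Summing over the steps gives
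$$\mathbb E\Big[\sum_ty_t\Big]\le k^2\alpha\,\mathbb E[G],\qquad\mathbb E\Big[\sum_tW_tx_t\Big]\le\alpha\,\mathbb E[G].$$

At termination, either $F=\emptyset$ and $w(T)=0$, or $\sum_tx_t\ge1/2$. In both cases $w(T)\le2\sum_tW_tx_t$. The untried items that were removed from $T$ have final weight at most $\sum_ty_t$. Hence
$$\mathbb E[w(O\cap U)]\le(k^2+2)\alpha\,\mathbb E[G]+2ds,$$
and Lemma 2 completes the proof. $\square$

## 5. Hardness under a $k$-System and One Knapsack

We reduce from Set Cover. The input is a family of subsets of a universe and an integer $\kappa\ge1$. It is NP-hard to distinguish *yes-instances*, which have a cover by $\kappa$ sets, from *no-instances*, which have no cover by $2\kappa$ sets (Bellare et al. 1993).

### 5.1. Instance Design

The instance has $L$ levels and a hidden index $J$. Each level $j\le J$ yields utility $2^j$ for half of the budget, and the levels above $J$ yield little. A small set cover reveals $J$.

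Without a cover, a policy can distinguish $J=j$ from $J>j$ only by selecting many items from a higher level. This blocks all but a few items of level $j$. The policy has some control over which items survive, but it cannot predict which ones will be useful.

**Parameters.** Fix an integer $q\ge4$, and let $L$ be a sufficiently large power of two. For $1\le j\le L$, put
$$n_j=L^{(6q+5)j},\qquad\mu_j=n_j/L,\qquad\omega_j=2^j/n_j,$$
and let $Q=2Ln_L$. For $j<i\le L$, put
$$\beta_{ji}=\frac{2^{j-i}}{L^2},\qquad\mu_{ji}=\beta_{ji}n_i,\qquad g_{ji}=\frac{\beta_{ji}^q\,n_i}{L\,n_j},\qquad t_{ji}=\frac{\beta_{ji}^q\,g_{ji}}2.$$
Since $\beta_{ji}\ge L^{-3(i-j)}$, we have $t_{ji}\ge L^{5(i-j)}/(2L)\ge L^3$. The numbers $\mu_j,\mu_{ji},g_{ji},t_{ji}$ are positive integers. Also, $\mu_{ji}$ increases with $j$ and is at most $\mu_i$.

**Items and costs.** Level $j$ has its own set $P_j$ of $n_j$ *positions* and its own complete $Q$-ary tree of depth $L$. Its item set $E_j$ has one item for each pair of a position and a leaf. Each such item costs $1/(2n_j)$. An item is *below* a node if its leaf lies in that node's subtree. The total number $N$ of level items satisfies
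$$\log N=\Theta(L^2\log L).$$
There is also one *test* item for each set of the Set Cover instance. A test costs $1/(2\kappa)$.

**The independence system.** For every $j<i$ and every $h\in E_j$, draw a list of $g_{ji}$ tuples independently and uniformly from $P_i^q$. These lists are a fixed, public part of the instance.

Write $t_i(h)=t_{ji}$. A set $X\subseteq P_i$ *blocks* $h$ if at least $t_i(h)$ tuples of this list have all their entries in $X$. Let $X_i(S)$ be the set of positions used by $S\cap E_i$. A set $S$ is independent if:

1. its level items have distinct positions; and
2. for all $j<i$, no item of $S\cap E_j$ is blocked by $X_i(S)$.

This family is downward-closed, and it places no restriction on tests.

**The utility.** Draw $J\in\{1,\dots,L\}$ with $\Pr[J\ge j]=2^{1-j}$, so that $\mathbb E[2^J]=L+1$. Independently, give each internal node of each tree a *pointer* to a uniformly random child. Following the pointers from the root of tree $j$ traces its *target path*.

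The *class* of an item of $E_j$ is the depth of the deepest node of the target path that the item is below. Let $C_{j,a}$ be the set of items of $E_j$ of class $a$. Define $f=\sum_jf_j$, where
$$f_j(S)=\begin{cases}\omega_j\displaystyle\sum_{a=0}^L\min\{\mu_j,\ |S\cap C_{j,a}|\}&\text{if }j\le J,\\[3mm]\omega_j\min\{\mu_{Jj},\ |S\cap E_j|\}&\text{if }j>J.\end{cases}\tag{1}$$

**The states.** Shamir's scheme with threshold $\mu$ gives each member of a group a random share of a secret. Any $\mu$ shares determine the secret. The joint distribution of fewer than $\mu$ shares does not depend on it. Sharing and reconstruction take polynomial time. We make the following sharings, with independent randomness for each.

- For every $j<i$, share the bit $\mathbf 1[J=j]$ among the items of $E_i$, with threshold $\mu_{ji}$.
- For every internal node of tree $j$, share its pointer among the items below it, with threshold $\mu_j$.
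- Encode $J$ and all target paths as one bit string. Write this string as the XOR of random strings, one per element of the universe, uniformly subject to this condition. Give each test the strings of the elements in its set.

The state of an item is the list of its shares. The full realization determines $J$ and all pointers, so (1) defines $f(S,\phi)$ on the support of the prior. Set $f=0$ elsewhere. We say that $S$ *opens* a bit or a pointer if it meets the threshold of one of its sharings.

### 5.2. Hardness Analysis

For a set $H$ of items from levels below $i$, consider all entries of their tuples in $P_i$. Let $\mathrm{ex}_i(H)$ be the number of these entries minus the number of distinct positions among them.

**Lemma 6.** *With probability $1-o(1)$ as $L\to\infty$, the lists have the following properties.*

*(a) For every $i$ and every set $H$ of items from levels below $i$ with distinct positions, $\mathrm{ex}_i(H)\le\sum_{h\in H}t_i(h)$.*

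*(b) For all $j<i$, every $X\subseteq P_i$ with $|X|\ge\mu_{ji}$ blocks all but at most $n_L$ items of $E_j$.*

*Proof.* (a) Fix $i$ and a nonempty $H$, and let $t=\sum_{h\in H}t_i(h)$. Reveal the entries one at a time, in increasing order of the level of their item. An entry belonging to an item of level $j$ is preceded by at most
$$\sum_{j'\le j}q\,n_{j'}g_{j'i}\le\frac{2q\,\beta_{ji}^q\,n_i}L$$
entries. So it repeats an earlier position with conditional probability at most $2q\beta_{ji}^q/L$. Over the $qg_{ji}$ entries of that item, these bounds sum to $4q^2t_{ji}/L$.

An indicator $I$ with mean at most $p$ satisfies $\mathbb E[\exp(I)]\le\exp(2p)$. Hence, for $L\ge16q^2$,
$$\mathbb E[\exp(\mathrm{ex}_i(H))]\le\exp(8q^2t/L)\le\exp(t/2).$$
By Markov's inequality, (a) fails for this $H$ with probability at most $\exp(-t/2)\le\exp(-|H|L^3/2)$. The sum over $i$ and $H$ is at most
$$L\big[(1+\exp(-L^3/2))^N-1\big]=o(1).$$

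(b) Fix $j$, $i$ and $X$. For $h\in E_j$, the number of its tuples inside $X$ is binomial with mean at least $2t_{ji}$. By the Chernoff bound, $h$ is unblocked with probability at most $\exp(-L^3/4)$. These events are independent across items. So (b) fails with probability at most
$$L^2\,2^{n_L}\big(N\exp(-L^3/4)\big)^{n_L}=o(1).\qquad\square$$

From now on, assume that both properties hold.

**Lemma 7.** *The independent sets form a $\big(1+\frac2{q-2}\big)$-system.*

*Proof.* Let $B$ be a base of $R$, and let $C\subseteq R$ be independent. Every test of $R$ lies in $B$. Thus at most $|B|$ items of $C$ are tests or have a position used by $B$.

For any other $e\in C$, the set $B+e$ violates the second independence condition at some level $i$. Write $X=X_i(B)$. Then one of the following holds:

- (i) $X$ blocks $e$;
- (ii) $e$ has a position $y\in P_i\setminus X$, and $X+y$ blocks an item of $B$.

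We count both types for a fixed $i$. We use the fact that any collection of entries belonging to $H$ has size at most the number of its distinct positions plus $\mathrm{ex}_i(H)$.

Let $H$ be the set of items of type (i), and let $t=\sum_{h\in H}t_i(h)$. At least $qt$ of their entries lie in $X$. Lemma 6(a) gives $qt\le|X|+t$, so $|H|\le t\le|X|/(q-1)$.

Next let $Y$ be the set of positions of the items of type (ii). Let $H\subseteq B$ now be the set of items blocked by $X+y$ for some $y\in Y$. Let $D$ count the tuples in their lists that lie inside $X+y$ for some $y\in Y$. Then $D\ge\sum_{h\in H}t_i(h)$.

The set $X$ blocks no item of $B$. So for each $y\in Y$, some counted tuple has $y$ as its only position outside $X$. This gives $D\ge|Y|$. By Lemma 6(a),
$$qD\le|X|+|Y|+\mathrm{ex}_i(H)\le|X|+2D.$$
Thus $|Y|\le|X|/(q-2)$.

Summing over $i$ and using $\sum_i|X_i(B)|\le|B|$ proves the lemma. $\square$

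For a selection $S$, define the *current node* of level $j$ as the first node of the target path with fewer than $\mu_j$ selected items below it. If there is no such node, it is the target leaf. The pointers of all its proper ancestors are open, so the observations determine it.

**Lemma 8.** *The utility is pointwise submodular, adaptive monotone and adaptive submodular. The function $\Delta$ is computable in polynomial time.*

*Proof.* For every realization, (1) is a monotone submodular function of $S$. We show that the marginal $f(S+e,\Phi)-f(S,\Phi)$ can be computed from the states of $S$. It then equals $\Delta(e\mid\psi)$. Adaptive submodularity follows by evaluating $\Delta(e\mid\psi)$ and $\Delta(e\mid\psi')$ at one realization that agrees with $\psi'$.

A test has marginal zero, so let $e\in E_j\setminus S$. The open bits show whether both $J<j$ and $|S\cap E_j|\ge\mu_{Jj}$ hold. If they do, the marginal is zero.

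Otherwise the marginal agrees with that of the first line of (1). This is immediate when $j\le J$. When $j>J$, we have $|S\cap E_j|<\mu_{Jj}\le\mu_j$, so both lines give $\omega_j$.

To evaluate the first line, let $v$ be the current node.

- If $v$ is the target leaf, all classes are known.
- If $e$ is not below $v$, then its class and all members of that class are known.
- If $e$ is below $v$ and $v$ is internal, then its whole class is below $v$. That class contains fewer than $\mu_j$ selected items, so the marginal is $\omega_j$. $\square$

**Lemma 9.** *For a yes-instance, $f_{avg}(\pi^{opt})\ge L+1$. For a no-instance, $f_{avg}(\pi^{opt})\le10$.*

*Proof.* For a yes-instance, spend at most half of the budget on a cover, which reveals $J$ and the target paths. Then select $\mu_J$ items from each of the classes $0,\dots,L-1$ of level $J$, at distinct positions. These items cost $1/2$. The selection is independent because it uses only one level. Its utility is $2^J$, which has expectation $L+1$.

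Now fix a no-instance and any feasible policy.

*What the policy knows.* The selected tests never cover the universe, so their states carry no information about $J$ or the pointers. Consider a transcript of selected items and observed states. Given $J$ and the pointers, its probability is the product of a factor that depends only on the policy and the probability of the observed shares. The second factor depends only on the bits and pointers that are open. This has two consequences.

- (K1) Given the transcript and $J$, each unopened pointer is uniform.
- (K2) Two values of $J$ that agree on all open bits give the same probability to the transcript, jointly with the policy's next decision.

Call level $j$ *closed* once $|S\cap E_i|\ge\mu_{ji}$ for some $i>j$. Let $y_j$ be the number of items of $E_j$ selected before level $j$ closes, or in total if it never closes.

*The budget must be divided in advance.* Since $\mu_{ji}$ increases with $j$, no bit $\mathbf 1[J=j']$ with $j'\ge j$ is opened before level $j$ closes. By (K2), $y_j$ has the same distribution under every value $J\ge j$. The knapsack constraint under $J=L$ therefore gives
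$$\sum_j\frac{\mathbb E[y_j\mid J\ge j]}{n_j}=\mathbb E\Big[\sum_j\frac{y_j}{n_j}\ \Big|\ J=L\Big]\le2.\tag{2}$$

*A closed level yields little more.* Condition on a value $J\ge j$. We define a list of *guesses* at level $j$. Each item of $E_j$ selected before closing is a guess, made just before its state is seen. When the level closes because of level $i$, each item of $E_j$ not blocked by $X_i(S)$ is also a guess. Every item of $E_j$ selected later belongs to this last group. By Lemma 6(b), there are at most $n_j+n_L\le2n_L$ guesses.

A guess is *lucky* if, when it is made, the current node is internal and the item is below the child that this node points to. That pointer is unopened. By (K1), each guess is lucky with probability at most $1/Q$. So some guess is lucky with probability at most $2n_L/Q=1/L$. In that event we use the bound $f_j\le\omega_jn_j=2^j$.

Suppose that no guess is lucky. Before closing, whenever the current node moves to a child, no selected item is below that child. Each move therefore needs $\mu_j$ new selections. So the depth $a$ of the current node at closing, or at termination if the level never closes, is at most $y_j/\mu_j$.

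Every selected item of $E_j$ is a guess, so its class is at most $a$. By (1),
$$f_j\le\omega_j\mu_j(a+1)\le2^j\Big(\frac{y_j}{n_j}+\frac1L\Big).$$
Combining the two cases gives
$$\mathbb E[f_j\mid J\ge j]\le2^j\Big(\frac{\mathbb E[y_j\mid J\ge j]}{n_j}+\frac2L\Big).$$

*Summing the levels.* Multiply the last inequality by $\Pr[J\ge j]=2^{1-j}$ and sum over $j$. By (2), the levels $j\le J$ contribute at most $4+4=8$. Each level $j>J$ contributes at most $\omega_j\mu_{Jj}=2^J/L^2$. Together these levels contribute at most $(L+1)/L\le2$ in expectation. $\square$

We can now prove the lower bound.

**Theorem 3.** *Fix a real $k>1$. There is a constant $C$ such that the following hold under a $k$-system and one knapsack, with a general prior. They hold even if the utility is adaptive submodular, adaptive monotone and pointwise submodular.*

*(a) No randomized polynomial-time policy has ratio $C\log\log r/\log r$ for all large $r$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(z^{O(\log z)})$, where $z$ is the input length.*

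*(b) No randomized polynomial-time policy has ratio $C\sqrt{\log\log n/\log n}$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, under this assumption no such policy has a constant ratio.*

*Proof.* Choose $q\ge4$ with $1+2/(q-2)\le k$. Given a Set Cover instance of size $z$, build the instance of Section 5.1 in time polynomial in $N+z$. By Lemmas 6–8, it has all the required properties with probability $1-o(1)$.

Suppose that a policy has ratio at least $12/L$ on this instance. By Lemma 9, its expected utility is at least $12$ for a yes-instance and at most $10$ for a no-instance. Feasible sets have utility at most $2^{L+1}$. So $2^{O(L)}$ simulations of the policy, each cut off at its time bound, distinguish the two cases with high probability. The total time is polynomial in $N+z$. It remains to choose $L$.

For (a), take the smallest admissible $L$ with $n_L\ge z$. Then $L=\Theta(\log z/\log\log z)$ and $N=z^{O(\log z)}$. The rank satisfies $n_L\le r\le2n_L+z\le3n_L$, so $\log r/\log\log r=O(L)$.

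For (b), take the largest admissible $L$ with $N\le z$. Then $n\le2z$ and $\sqrt{\log n/\log\log n}=O(L)$.

In each case, the assumed ratio is at least $12/L$ when $C$ is large enough. $\square$

*Remark.* For fixed $L$, the lists form a fixed finite object and the reduction is deterministic. So the optimal value is NP-hard to approximate within any constant factor.

*Remark.* Theorems 1 and 3(a) match as functions of the rank. As a function of the number of items, the best ratio lies between $\Omega(\log\log n/\log n)$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $O(\sqrt{\log\log n/\log n})$. We do not close that gap, and we do not claim that the dependence on $k$ in Theorem 2 is optimal.

## References

Amanatidis G, Fusco F, Lazos P, Leonardi S, Reiffenhäuser R (2020) Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. *NeurIPS*.

Badanidiyuru A, Vondrák J (2014) Fast algorithms for maximizing submodular functions. *SODA*.

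Bellare M, Goldwasser S, Lund C, Russell A (1993) Efficient probabilistically checkable proofs and applications to approximation. *STOC*.

Buchbinder N, Feldman M, Naor J, Schwartz R (2014) Submodular maximization with cardinality constraints. *SODA*.

El-Yaniv R, Fiat A, Karp RM, Turpin G (2001) Optimal search and one-way trading online algorithms. *Algorithmica* 30.

Feldman M, Harshaw C, Karbasi A (2023) How do you want your greedy: Simultaneous or repeated? *Journal of Machine Learning Research* 24.

Golovin D, Krause A (2011a) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

Golovin D, Krause A (2011b) Adaptive submodular optimization under matroid constraints. arXiv:1101.4450.

Han K, Cui S, Zhu T, Tang J, Wu B, Huang H (2021) The power of randomization: Efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116.

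Jenkyns TA (1976) The efficacy of the "greedy" algorithm. *Southeastern Conference on Combinatorics, Graph Theory and Computing*.

Mestre J (2006) Greedy in approximation algorithms. *ESA*.

Shamir A (1979) How to share a secret. *Communications of the ACM* 22.

Tang S (2021) Beyond pointwise submodularity: Non-monotone adaptive submodular maximization subject to knapsack and $k$-system constraints. arXiv:2104.04853.
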